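\documentclass[12pt]{iopart}
\usepackage{iopams}
\newcommand{\ch}{\mathrm{ch}}
\renewcommand{\th}{\mathrm{th}}
\newcommand{\arcsh}{\mathrm{arcsh}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\proofend}{\hfill$\square$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Limits of the mean-field family in the inverse Ising problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The naive mean-field, Thouless-Anderson-Palmer, Sessak-Monasson and Bethe reconstructions compute Ising couplings from magnetizations and correlations by entrywise functions and sums over sites. They treat all sites alike and need at most three site indices at a time; Kikuchi-type extensions need more. We prove unconditional lower bounds for all such methods with $k$ indices, whatever the functions and the number of steps. For weak couplings of size $\beta$ and fixed system size, the best attainable error is of order $\beta^{e-1}$, where $e$ is the least number of edges of a graph of treewidth at least $k$ (in zero field, of such a multigraph with even degrees). For three indices this gives $\beta^5$ with fields and $\beta^7$ without. At strong couplings we construct, for every $\varepsilon>0$, models of $N$ spins with bounded connectivity and bounded couplings on whose exact correlations every such method with up to $c(\varepsilon)N$ indices has overlap at most $\varepsilon$ with the true couplings.
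\end{abstract}

\maketitle

Interactions between neurons, genes or amino acids are often estimated by inserting measured correlations into a mean-field formula~\cite{Review}. A good example is the Bethe reconstruction of Nguyen and Berg~\cite{NB}, also obtained by Ricci-Tersenghi~\cite{Ricci}. It costs one matrix inversion, is exact on trees, and was observed to keep a finite overlap with the true couplings even in a glassy phase. Nguyen and Berg group it with its predecessors into a \emph{mean-field family} and propose the Kikuchi approximation as the next step. This raises the question of how accurate any member of the family, present or future, can be.

In this note, we give the family a definition broad enough to include these extensions, graded by the number $k$ of site indices used at a time. We determine the optimal order of accuracy at weak couplings for every $k$. We then construct sparse models with strong couplings for which the overlap remains arbitrarily small until $k$ is a finite fraction of the number of spins.

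The Ising model on $N$ spins $s_i=\pm1$ is the measure
\begin{equation}
p[\mathbf{s}]=\frac{1}{Z}\,\ee^{-H[\mathbf{s}]}\ ,\qquad -H[\mathbf{s}]=\sum_i h_is_i+\sum_{i<j}J_{ij}s_is_j\ ,
\end{equation}
with $J$ symmetric and $J_{ii}=0$. The \emph{data} are the exact values of $m_i=\langle s_i\rangle$ and $C_{ij}=\langle s_is_j\rangle-m_im_j$ for all $i,j$. The Hessian of $\ln Z$ is positive definite, so the data determine $h$ and $J$, and the inverse map is analytic on an open set. For matrices we write $A\cdot B=\frac12\sum_{i\ne j}A_{ij}B_{ij}$ and $\|A\|^2=A\cdot A$. An estimate $\hat J$ has relative deviation $d=\|\hat J-J\|/\|J\|$, as in~\cite{NB}, and overlap $\hat J\cdot J/(\|\hat J\|\|J\|)$.

The available formulas include the naive mean-field and Thouless-Anderson-Palmer (TAP) reconstructions~\cite{Kappen,Tanaka}, susceptibility propagation~\cite{Mora}, the Sessak-Monasson expansion~\cite{SM}, further resummations~\cite{Jacquin} and Kikuchi-type methods~\cite{Raymond,Furtlehner}. For couplings of size $\beta$ in zero field, Raymond and Ricci-Tersenghi~\cite{Raymond} find errors of order $\beta^4$ for Bethe reconstruction, $\beta^5$ for the Sessak-Monasson formula and $\beta^7$ once all three-spin clusters are included. On the negative side, Bento and Montanari~\cite{Bento} showed that several specific algorithms fail at low temperatures. Montanari~\cite{Montanari} and Bresler, Gamarnik and Shah~\cite{BGS} showed that, unless $\mathrm{RP}=\mathrm{NP}$, the parameters of a binary pairwise model cannot be computed from its sufficient statistics to inverse polynomial accuracy in polynomial time. Efficient algorithms do exist given full samples~\cite{Vuffray} or moments of higher order~\cite{Jayakumar}. The bounds below cover a whole class of methods, need no complexity assumption, and at strong couplings exclude even a rough estimate.

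We begin with the definition. Fix $N$ and $k\ge2$, and consider real arrays $A_{i_1\ldots i_r}$ with $0\le r\le k$ site indices that depend on the data. The \emph{$k$-index arrays} form the smallest class that contains $m_i$, $C_{ij}$ and $\delta_{ij}$ and is closed under two operations:
\begin{enumerate}
\item summing one index over all sites;
\item forming $A_{i_1\ldots i_r}=f(B,B',\ldots)$, where the arguments are entries of arrays in the class, with indices taken from $i_1,\ldots,i_r$ in a fixed pattern.
\end{enumerate}
The function $f$ is the same for all entries and is otherwise arbitrary. It may be discontinuous, may depend on $N$, and may have infinitely many arguments, so limits and stopping rules are allowed. A \emph{$k$-index method} is one whose output $\hat J_{ij}$ is a $k$-index array. Such languages are familiar from the theory of graph neural networks~\cite{Geerts} and correspond to the Weisfeiler-Leman hierarchy~\cite{CFI}.

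The independent-pair approximation uses two indices, and a matrix product uses three. The inverse of a matrix is a polynomial in it whose coefficients are functions of the traces of its powers, so inversion also uses three. Hence the naive mean-field, TAP, Sessak-Monasson and Bethe formulas, such as $\hat J_{ij}=-\frac12\arcsh[2(C^{-1})_{ij}]$ in zero field, are $3$-index methods. So is susceptibility propagation with parallel updates and uniform initial messages. Kikuchi linear response with all clusters of at most $r$ spins, solved by parallel iteration, handles matrices indexed by $r$-tuples of sites and needs at most $3r$ indices. The clusters may also be selected by any rule expressible with that many indices. Procedures that depend on the numbering of the sites, on random choices or on individual samples are not covered.

Let $e_k$ be the least number of edges of a graph of treewidth at least $k$. Let $e_k^0$ be the same minimum over loopless multigraphs in which all degrees are even.

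\begin{theorem}[weak couplings]\label{thm: weak}
Let $k\ge2$. Consider either all models with $|h_i|\le1$ and put $e=e_k$, or all models with $h=0$ and put $e=e_k^0$.

(a) For every $N$ there is a $k$-index method with $\|\hat J-J\|=O(\beta^{e-1})$ as $\beta\to0$, uniformly over the models with $\max|J_{ij}|\le\beta$.

(b) There are $N$ and $c>0$ such that, for all sufficiently small $\beta$, every $k$-index method has $\|\hat J-J\|\ge c\beta^{e-1}$ on some such model of $N$ spins.
\end{theorem}

\begin{theorem}[strong couplings]\label{thm: strong}
For every $0<\varepsilon<1$ there are constants $z$, $J_{\max}$ and $c>0$ with the following property. For infinitely many $N$ there is a zero-field model of $N$ spins, with $J\neq0$, connectivity at most $z$ and $|J_{ij}|\le J_{\max}$, on whose exact data every $k$-index method with $k\le cN$ satisfies
\begin{equation}
|\hat J\cdot J|\le\varepsilon\,\|\hat J\|\,\|J\|\ ,\qquad\mbox{and hence}\qquad d\ge\sqrt{1-\varepsilon^2}\ .
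\end{equation}
\end{theorem}

The first exponents in Theorem~\ref{thm: weak} are easily found. The triangle gives $e_2=e_2^0=3$. A graph of treewidth at least three contains a subdivision of $K_4$, so $e_3=6$. Making its four odd degrees even takes at least two more edges. Thus $e_3^0=8$, attained only by $K_4$ with two disjoint edges doubled. The smallest excluded minor for treewidth three is $K_5$~\cite{Arnborg}, so $e_4=e_4^0=10$. The optimal errors are therefore
\begin{center}
\begin{tabular}{lccc}
\hline
 & $k=2$ & $k=3$ & $k=4$\\
\hline
with fields & $\beta^2$ & $\beta^5$ & $\beta^9$\\
zero field & $\beta^2$ & $\beta^7$ & $\beta^9$\\
\hline
\end{tabular}
\end{center}
In particular, no combination of matrix products, inversions and entrywise functions improves on the order $\beta^7$ of~\cite{SM,Raymond}. In general $k\le e_k\le e_k^0\le2e_k=O(k)$, since expanders of bounded degree have linear treewidth~\cite{Grohe}.

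In Theorem~\ref{thm: strong}, one model defeats all methods at once, and none does appreciably better than the guess $\hat J=0$. Yet $O(\log N)$ full samples suffice to reconstruct this model to any fixed deviation~\cite{Vuffray}. The linear range of $k$ is optimal, because with $N$ indices the function $f$ can be the exact inverse map.

Both lower bounds rest on data sets that look the same on any $k$ sites at a time. Take two data sets whose sites are divided into blocks, with the same set of block labels. We call them \emph{$k$-matched} if, for each set $P$ of at most $k$ labels, there is a nonempty set $\mathcal G_P$ of maps with two properties. First, each $\psi\in\mathcal G_P$ sends every block of $P$ in the first system bijectively onto the block with the same label in the second, and preserves the entries $m_i$ and $C_{ij}$ on these blocks. Second, for $P'\subset P$, restriction maps $\mathcal G_P$ onto $\mathcal G_{P'}$. Arrays $A$ and $A'$ on the two systems are \emph{matched} if $A'_{\psi(i_1)\ldots\psi(i_r)}=A_{i_1\ldots i_r}$ for all these $\psi$ and all sites in their domains. The following is the usual pebble game argument~\cite{CFI}.

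\begin{lemma}\label{lem: match}
The values of a $k$-index array on two $k$-matched data sets are matched. If $A,A'$ and $B,B'$ are matched pairs of matrices, then $A\cdot B=A'\cdot B'$.
\end{lemma}

\noindent\emph{Proof.} The initial arrays are matched, and operation (ii) preserves this. In operation (i), the free indices lie in a set $P$ of at most $k-1$ blocks, to which we restrict $\psi$. Split the sum according to the block $v$ of the summed index. For each $v$, extend $\psi$ to an element of $\mathcal G_{P\cup\{v\}}$. The extension pairs off equal terms in the two sums over $v$. The last statement follows by applying the two operations to $A$ and $B$. \proofend

We now turn to weak couplings, with $e$ as in Theorem~\ref{thm: weak}. Put $\tau_i=\th(h_i)$. Let $m_i^{[r]}$ and $C_{ij}^{[r]}$, $i\ne j$, be the terms of degree $r$ in the Taylor expansion of the data in $J$, and set $C_{ii}^{[r]}=0$. The link with treewidth is the one known for homomorphism counts~\cite{Dvorak}.

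\begin{lemma}\label{lem: forward}
With $(\tau,J)$ as input in place of $(m,C)$, the terms $m^{[r]}$ for $r\le e-1$ and $C^{[r]}$ for $r\le e-2$ are $k$-index arrays.
\end{lemma}

\noindent\emph{Proof.} Expanding around the product measure shows that $C_{ij}^{[r]}$ is a polynomial in $\tau$ and $J$. The coefficient of a monomial in $J$ involves only $i$, $j$ and the sites in that monomial. By symmetry under permutations of the sites, $C_{ij}^{[r]}$ is a linear combination of monomials in $\tau$ and $J$ summed over distinct further sites. Inclusion-exclusion turns these into unrestricted sums, with coefficients independent of $N$.

Each such sum is described by a loopless multigraph with one edge for each of the $r$ factors $J$. Add the edge $ij$. In zero field, covariance under the reversal of a single spin forces all degrees to be even, and identifying indices preserves this. In either case, $r+1<e$ implies that the treewidth is less than $k$. There is then a tree decomposition with bags of at most $k$ vertices, one of which contains $i$ and $j$. Summing from the leaves towards this bag uses at most $k$ indices at a time. The same argument without the added edge applies to $m_i^{[r]}$, which vanishes in zero field. \proofend

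Define the truncated data $\tilde m=\sum_{r\le e-1}m^{[r]}$ and $\tilde C_{ij}=\sum_{r\le e-2}C_{ij}^{[r]}$ for $i\neq j$, with $\tilde C_{ii}=1-\tilde m_i^2$. These are polynomials in $(\tau,J)$, and
\begin{equation}
\tilde m_i=\tau_i+O(J)\ ,\qquad \tilde C_{ij}=(1-\tau_i^2)(1-\tau_j^2)J_{ij}+O(J^2)\ .\label{eq: linear}
\end{equation}
To prove Theorem~\ref{thm: weak}(a), start from $\hat\tau=m$, $\hat J=0$ and iterate
\begin{equation}
\hat\tau_i\leftarrow\hat\tau_i+m_i-\tilde m_i(\hat\tau,\hat J)\ ,\qquad
\hat J_{ij}\leftarrow\hat J_{ij}+\frac{C_{ij}-\tilde C_{ij}(\hat\tau,\hat J)}{(1-m_i^2)(1-m_j^2)}
\end{equation}
for $i\ne j$. By Lemma~\ref{lem: forward}, this is a $k$-index method. The errors $x=\max|\hat\tau_i-\tau_i|$ and $y=\|\hat J-J\|$ are initially $O(\beta)$. By (\ref{eq: linear}), one step replaces them by $O(\beta x+y+\beta^{e-1})$ and $O(\beta x+\beta y+\beta^{e-1})$, respectively. Two steps thus replace $x+y$ by $O(\beta(x+y)+\beta^{e-1})$, and $2e$ steps give the claim.

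For part (b), we use the truncated values as data. Let $A$ be symmetric with zero diagonal, and let all fields equal $h$, with $\tau=\th(h)$. For small $t$, the values $\tilde m(\tau,tA)$ and $\tilde C(\tau,tA)$ are the exact data of a model with fields $h+O(t)$, which vanish if $h=0$. They differ from the data of $(\tau,tA)$ by $O(t^e)$ in $m$ and by $-t^{e-1}C^{[e-1]}(\tau,A)+O(t^e)$ in $C$. By (\ref{eq: linear}), the couplings of this model are
\begin{equation}
J(t)=tA-\frac{t^{e-1}}{(1-\tau^2)^2}\,C^{[e-1]}(\tau,A)+O(t^e)\ .\label{eq: inverse}
\end{equation}

We choose two matrices $A^\pm$ by a weighted version of the construction of Cai, F\"urer and Immerman~\cite{CFI,Dawar}. Let $F$ be a connected multigraph attaining the minimum $e$, and let $z_v$ be the degree of its vertex $v$. Put $\epsilon_v=1$ for all $v$ in the system $+$, and change this to $\epsilon_{v_0}=-1$ at one vertex in the system $-$. The block $v$ consists of the sites $(v,a)$, where $a$ assigns signs $a_f$ to the edges at $v$ with $\prod_fa_f=\epsilon_v$. The entries of $A^\pm$ within a block are zero, and for $v\ne w$
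\begin{equation}
A^\pm_{(v,a),(w,a')}=\sum_{f\ \mathrm{joining}\ v,w}a_fa'_f\ .
\end{equation}

These two inputs are $k$-matched. Since $F$ has treewidth at least $k$, the theorem of Seymour and Thomas~\cite{Seymour} assigns to each set $P$ of at most $k$ vertices a component $\mathcal H(P)$ of $F-P$, such that $\mathcal H(P)\subset\mathcal H(P')$ whenever $P'\subset P$. Say that edge signs $\gamma_f$ have their defect at $w$ if the equation $\prod_{f\ni v}\gamma_f=\epsilon_v$ of the system $-$ fails exactly at $v=w$. The signs $\gamma\equiv1$ have their defect at $v_0$, and reversing $\gamma$ along a path moves the defect along that path. Let $\mathcal G_P$ consist of the maps $(v,a)\mapsto(v,\gamma a)$, $v\in P$, for all $\gamma$ with defect in $\mathcal H(P)$. These maps preserve the matrix entries and restrict to elements of $\mathcal G_{P'}$. Restriction is onto, because a defect in $\mathcal H(P')$ can be moved into $\mathcal H(P)$ without changing any edge at $P'$.

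The two partition functions nevertheless differ at order $e$. With $y_{v,f}=\sum_aa_fs_{(v,a)}$, we have
\begin{equation}
Q=\sum_{i<j}A^\pm_{ij}s_is_j=\sum_{f=vw}y_{v,f}\,y_{w,f}\ ,\qquad Z^\pm(t)=Z(0)\,\langle\ee^{tQ}\rangle_0\ ,
\end{equation}
where the spins are independent and identically distributed under $\langle\cdot\rangle_0$. Reversing an even number of the signs $a_f$ permutes the sites of a block. Hence the moment $\langle\prod_{f\ni v}y_{v,f}^{n_f}\rangle_0$ vanishes unless all its exponents have the same parity. Reversing one sign exchanges the two types of block, so the even moments do not depend on $\epsilon_v$ and the odd ones are proportional to it. Since $F$ is connected, only terms containing every edge an odd number of times contribute to $Z^+-Z^-$.

The first such term contains each edge once. Every nonempty proper subproduct of $\prod_{f\ni v}y_{v,f}$ has mean zero, so the mean of this product equals the joint cumulant. The latter is $\epsilon_v2^{z_v-1}\kappa_{z_v}$, where $\kappa_r$ is the $r$th derivative of $\ln\ch$ at $h$. Therefore
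\begin{equation}
\ln Z^+(t)-\ln Z^-(t)=c_Ft^e+O(t^{e+1})\ ,\qquad c_F=2\prod_v2^{z_v-1}\kappa_{z_v}\ .\label{eq: logZ}
\end{equation}
In zero field $c_F\ne0$, because the degrees are even and no odd Taylor coefficient of $\th$ vanishes. With fields, we choose $0<h<1$ away from the zeros of the $\kappa_{z_v}$.

The derivative of $\ln Z$ in $t$ is $A\cdot C+A\cdot(mm^{\mathsf T})$. By Lemmas~\ref{lem: match} and~\ref{lem: forward}, the second term agrees in the two systems through order $e-1$. So (\ref{eq: logZ}) gives
\begin{equation}
A^+\cdot C^{[e-1]}(\tau,A^+)-A^-\cdot C^{[e-1]}(\tau,A^-)=e\,c_F\ne0\ .\label{eq: gap}
\end{equation}
Since $\|A^+\|=\|A^-\|$, equation (\ref{eq: inverse}) shows that $A^+\cdot J^+(t)-A^-\cdot J^-(t)$ is of exact order $t^{e-1}$. On the other hand, the truncated data of the two systems are $k$-matched by the same two lemmas. Every $k$-index method therefore returns $A^+\cdot\hat J^+=A^-\cdot\hat J^-$, and errs by at least a constant times $t^{e-1}$ on one of the two models. Taking $t$ to be a small multiple of $\beta$ completes the proof of Theorem~\ref{thm: weak}. For $k=3$ the examples have $16$ spins with fields and $32$ spins without.

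The same calculation bears on the computational expense of formulas that need not treat the sites alike.

\begin{corollary}
Suppose that a straight-line program reconstructs zero-field couplings on $N$ spins with error $O(\beta^8)$. Suppose that it has $T$ steps, each a function of at most two inputs or earlier values that is analytic at the values taken for $C_{ij}=\delta_{ij}$. Then the $4$-cliques of any graph on $N$ vertices can be counted with $O(T+N^2)$ arithmetic operations and a bounded number of $N\times N$ matrix products.
\end{corollary}

\noindent\emph{Proof.} Let $A$ be the adjacency matrix, and take $k=3$, $e=8$. In a sum of treewidth at most two, eliminating an index takes at most one matrix product, so we can compute the coefficients of $\tilde C(0,tA)$. Run the program on this input with power series truncated after $t^7$. By (\ref{eq: inverse}) we obtain $A\cdot C^{[7]}(0,A)$, which is a fixed linear combination of sums over multigraphs with eight edges and even degrees. All have treewidth at most two, except $K_4$ with two disjoint edges doubled. The coefficient of this one is nonzero by (\ref{eq: gap}) and Lemma~\ref{lem: match}, and its sum is $24$ times the number of $4$-cliques. \proofend

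For comparison, the standard fast algorithm for $4$-cliques requires a rectangular matrix product with dimensions $N$, $N^2$ and $N$~\cite{Eisenbrand}.

The rest of this note proves Theorem~\ref{thm: strong}. The idea is to attach auxiliary spins to many parity checks on four variables each. Most checks are built to favour even parity, and they order the system. A few marked checks favour odd parity. They are outvoted, and need much stronger couplings to produce correlations of the same size. The marked checks cannot be located with few indices, for the same reason that local reasoning cannot refute random parity equations~\cite{Grigoriev,Schoenebeck,Atserias}. The difficulty is to make the correlations agree exactly while keeping the model sparse. We achieve this with a symmetry that cancels all distant correlations, followed by a small adjustment of the remaining ones.

Let $X=\mathbb F_2^\nu$ have $n=2^\nu$ points. A \emph{plane} is a set of four distinct points with sum zero. A sign pattern $\sigma\in\{\pm1\}^X$ \emph{violates} a plane $v$ if $\prod_{x\in v}\sigma_x=-1$. The \emph{affine} patterns $\phi_x=\pm(-1)^{\ell(x)}$, with $\ell$ linear, violate no plane. Fix $\alpha=10^{-3}$ and $\Lambda=40/\alpha$.

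\begin{lemma}\label{lem: planes}
For every sufficiently large $D$ there is $\eta>0$ such that, for all large $n$, there is a list of planes, arranged in $D$ rounds of $n$ planes each, with the following properties.

(a) Every point lies in at most $\Lambda$ planes of each round.

(b) If $T\subset X$ and $|T|\le\alpha n$, at least $D|T|/2$ planes meet $T$ in exactly one point.

(c) A pattern that differs from every affine pattern in more than $\alpha n$ points violates at least $\alpha Dn/2$ planes.

(d) Any $t\le\eta n$ planes of the list cover at least $t/2$ points exactly once.
\end{lemma}

\noindent\emph{Proof.} In each round, take every point in turn as the \emph{root} of a new plane. Call a point full once it has been a non-root point of $\Lambda-1$ planes in the current round. Choose the new plane uniformly among those through the root whose other three points are not full. This ensures (a). At most $3n/(\Lambda-1)$ points are full, so at most a fraction $\alpha/4$ of the planes through the root is excluded. Without this exclusion, any two of the three non-root points form a uniform pair of distinct points other than the root. Hence, given the past, for any set $S$,
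\begin{equation}
\Pr(\mbox{at least $j$ non-root points lie in $S$})\le(4|S|/n)^j\ ,\qquad j=1,2\ .\label{eq: hit}
\end{equation}

For (b), let $|T|=t$. The probability that at least half of the $Dt$ planes rooted in $T$ contain another point of $T$ is at most $2^{Dt}(4t/n)^{Dt/2}$. There are at most $(\ee n/t)^t$ such sets. For $D\ge6$, the resulting sum over $1\le t\le\alpha n$ tends to zero.

For (c) we use the Fourier analysis of linearity tests~\cite{Bellare}. For independent uniform $x,x',x''$, the mean of $\sigma_x\sigma_{x'}\sigma_{x''}\sigma_{x+x'+x''}$ is $\sum_\ell\hat\sigma_\ell^4\le\max_\ell\hat\sigma_\ell^2\le1-2\alpha$. Degenerate quadruples contribute $+1$, so $\sigma$ violates at least a fraction $\alpha$ of all planes. The conditional probabilities of violation along the list thus add up to at least $3\alpha Dn/4$. By Azuma's inequality, (c) fails for $\sigma$ with probability at most $\exp(-\alpha^2Dn/32)$. This is $o(2^{-n})$ for large $D$.

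For (d), fix $t$ positions in the list with $p$ distinct roots. The number of choices is at most $2^{Dp}n^p/p!\le(n/t)^p(2^D\ee)^t$. Let $o_j$ count the non-root points of the $j$th of these planes that are among the $p$ roots or lie in an earlier one of the $t$ planes. The planes cover $p+3t-\sum_jo_j$ points. If this is less than $9t/4$, then
\begin{equation}
\sum_j\min(o_j,2)\ge\frac23\sum_jo_j>\frac{2p}{3}+\frac t2\ge p+\frac t6\ .
\end{equation}
By (\ref{eq: hit}), this has probability at most $3^t(16t/n)^{p+t/6}$ when $16t\le n$. The total is at most $\sum_{t\le\eta n}t\,[48\,\ee\,2^D(16t/n)^{1/6}]^t$, which tends to zero for small $\eta$. Finally, if $4t$ incidences cover at least $9t/4$ points, at least $t/2$ points are covered exactly once. \proofend

We now define the model. Take first a large integer $L$, then a large multiple $D$ of $L$, and then a large $n$. Divide the rounds into $L$ equal groups, and let $M_l$ be the set of planes in group $l$. The model consists of $L$ independent copies, and in copy $l$ the planes of $M_l$ are \emph{marked}. Define $b_-$, $\rho$ and $b_+$ by
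\begin{equation}
b_-=L^{3/4}\ ,\qquad \rho=\frac12\th(2b_-)=\th(b_+)\ ,
\end{equation}
so that $0.48<\rho<1/2$ and $b_+<0.55$. Each copy has a block for every point and a block for every plane.

The block of a point $x$ contains two spins $s_{x,+}$ and $s_{x,-}$, and we put $y_x=(s_{x,+}-s_{x,-})/2\in\{0,\pm1\}$. It also contains anchor spins $p_{x,j,c}$, with $c=\pm1$ and $1\le j\le R=100\Lambda D$, which serve to make $y_x=0$ unlikely.

The block of a plane $v$ contains eight spins $u_i$, $i=(v,a)$, where $a\in\{\pm1\}^v$. If $v$ is marked, we require $\prod_xa_x=+1$ and put $b_i=b_-$. Otherwise we require $\prod_xa_x=-1$ and put $b_i=b_+$. With $g_i=\frac12\sum_{x\in v}a_xy_x$, the Hamiltonian of a copy is
\begin{eqnarray}
-H&=&\sum_ib_iu_ig_i+\sum_{x,j,c}c\,p_{x,j,c}\,y_x\nonumber\\
&&+\sum_xK_xy_x^2+\sum_{i=(v,a)}\sum_{x\in v}\theta_{ix}u_iy_x+\sum_{i\sim j}q_{ij}u_iu_j\ .\label{eq: model}
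\end{eqnarray}
Here $i\sim j$ runs over unordered pairs of distinct spins whose planes intersect or coincide. Since $y_x^2=(1-s_{x,+}s_{x,-})/2$, this is an Ising model in zero field. The parameters in the second line may differ between the copies and are restricted to the compact convex set
\begin{equation}
\fl
|\theta_{ix}|\le D^{-3}\ ,\qquad|q_{ij}|\le D^{-5}\ ,\qquad|K_x|\le20\Lambda D\ ,\qquad\sum_{l=1}^LK_x^{(l)}=0\ .\label{eq: box}
\end{equation}
The connectivity and the couplings are thus bounded independently of $n$.

Call a plane $v$ \emph{satisfied} if $\prod_{x\in v}y_x=1$. In that case $g_i=\pm1$ if $v$ is unmarked, and $g_i\in\{0,\pm2\}$ if $v$ is marked. Either way,
\begin{equation}
\th(b_ig_i)=\rho g_i\qquad\mbox{when $v$ is satisfied.}\label{eq: same}
\end{equation}
This identity is the reason why very different couplings can produce the same correlations. In the next two lemmas, the constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $L$ but not on $D$ or $n$.

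\begin{lemma}\label{lem: order}
For all parameters obeying (\ref{eq: box}), $\Pr(y_x=0)\le\ee^{-D}$ for every point, and every plane of the list is satisfied with probability $1-\ee^{-\Omega(D)}$.
\end{lemma}

\noindent\emph{Proof.} Summing out the anchors adds $K_0=2R\ln\ch(1)>80\Lambda D$ to each $K_x$. The field exerted on $y_x$ by the spins $u_i$ is at most $8\Lambda D\,[b_+/2+b_-/(2L)+D^{-3}]\le8\Lambda D$ in absolute value. Given all remaining spins except $s_{x,-}$, we therefore have
\begin{equation}
\Pr(y_x=0\,|\cdots)=\frac{1}{1+\ee^{K_0+K_x+f}}\ ,\qquad|f|\le8\Lambda D\ .\label{eq: zero}
\end{equation}
This proves the first claim.

Let $\pi$ be the marginal distribution of $\sigma_x=s_{x,+}$. If $y=\sigma$ on a plane and $\theta=q=0$, summing out the eight spins of that plane gives a factor proportional to $\ch^8(b)$ or $\ch^2(2b)$, according as $\prod_xa_x\sigma_x$ is $-1$ or $+1$. The logarithm of the ratio is $\lambda(b)=-2\ln[1-\th^4(b)]\le8b$. So violating an unmarked plane costs $\lambda_+=\lambda(b_+)\ge2\rho^4>1/10$, while violating a marked plane gains $\lambda_-=\lambda(b_-)\le8L^{3/4}$. Let $\mathcal E(\sigma)$ be the total cost minus the total gain.

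We claim that reversing one $\sigma_x$ changes $\ln\pi+\mathcal E$ by at most $1$. In the sum defining $\pi(\sigma)$, impose $y=\sigma$ on the $O(D)$ points of the planes through $x$. By (\ref{eq: zero}), this changes the logarithm of the sum by $O(D\ee^{-D})$. Next delete the $\theta$ and $q$ terms that involve a spin of one of these planes, which changes it by $O(D^{-2})$. These spins can now be summed out exactly. They give the part of $\ee^{-\mathcal E}$ due to the planes through $x$, and the remaining factor does not depend on $\sigma_x$. The claim follows.

Take $L$ so large that $(\lambda_++\lambda_-)\Lambda/L\le1/40$. If $\sigma$ differs from an affine pattern on a set $T$ with $|T|\le\alpha n$, then $\mathcal E$ depends only on $T$, and Lemma~\ref{lem: planes}(a,b) give
\begin{equation}
\mathcal E\ge\lambda_+\frac{D|T|}{2}-(\lambda_++\lambda_-)\frac{\Lambda D|T|}{L}\ge\frac{D|T|}{40}\ .\label{eq: peierls}
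\end{equation}
For every other $\sigma$, Lemma~\ref{lem: planes}(c) and $|M_l|=Dn/L$ give $\mathcal E\ge\alpha Dn/40$. Comparison with an affine pattern shows that these other patterns have total probability at most $2^n\ee^{n-\alpha Dn/40}$.

For the patterns of the first kind we use a Peierls argument. Join two points if they share a plane of the list, which gives a graph of degree at most $3\Lambda D$. If $\sigma$ violates $v$, some connected component $S$ of $T$ meets $v$. No plane meets two components, so by (\ref{eq: peierls}) reversing $S$ lowers $\mathcal E$ by at least $D|S|/40$. For fixed $S$ this reversal is injective, and hence $S$ occurs with probability at most $\ee^{(1-D/40)|S|}$. At most $4(3\ee\Lambda D)^t$ connected sets of size $t$ meet $v$. Summing over $t\ge1$, and adding the probability that some $y_x$ vanishes on $v$, proves the lemma. \proofend

\begin{lemma}\label{lem: tune}
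The parameters in (\ref{eq: box}) can be chosen so that $\langle y_x^2\rangle$ is the same in all copies and, in each copy,
\begin{equation}
\fl
\langle y_xy_{x'}\rangle=0\ ,\qquad\langle u_iy_x\rangle=\frac\rho2\,a_x\ ,\qquad\langle u_iu_j\rangle=\frac{\rho^2}{4}\sum_{x\in v\cap w}a_xa'_x\label{eq: target}
\end{equation}
for all $x\ne x'$ and all distinct $i=(v,a)$, $j=(w,a')$. Here $a_x=0$ if $x\notin v$.
\end{lemma}

\noindent\emph{Proof.} Let $\mathcal F$ be $\ln Z$ for the whole model, minus the sum of all $\theta_{ix}$ and $q_{ij}$, each multiplied by the corresponding right-hand side in (\ref{eq: target}). This function is strictly convex, so it has a unique minimizer on the set (\ref{eq: box}). We show that the minimizer has the required properties.

Each copy has two kinds of symmetry. For an affine $\phi$, we may multiply every sign label attached to a point $x$ by $\phi_x$, so that $y_x\to\phi_xy_x$ and $u_{v,a}\to u_{v,\phi a}$. For a single plane $w$, we may substitute $u_{w,a}\to-u_{w,-a}$ for all $a$. Both preserve the first line of (\ref{eq: model}) and the equations (\ref{eq: target}). They fix $K$ and act on $\theta$ and $q$ by signed permutations. By uniqueness, the minimizing Hamiltonian is invariant under them.

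For two disjoint affine subspaces of $X$, there is an affine $\phi$ equal to $+1$ on the first and $-1$ on the second. Indeed, their difference set is an affine subspace avoiding $0$, so some linear form equals $1$ on it. Applied to two points, or to a plane and a point outside it, this gives $\langle y_xy_{x'}\rangle=0$ and $\langle u_iy_x\rangle=0$ for $x\notin v$. Applied to disjoint planes $v,w$, and followed by the second symmetry at $w$, it gives $\langle u_iu_j\rangle=0$. All remaining assertions are stationarity conditions for $\mathcal F$. It therefore suffices to show that none of the inequalities in (\ref{eq: box}) is saturated.

Suppose $K_x^{(l)}=20\Lambda D$. Some other copy $l'$ has $K_x^{(l')}\le0$, and by (\ref{eq: zero}) $\langle y_x^2\rangle$ is strictly larger in copy $l$ than in copy $l'$. Lowering $K_x^{(l)}$ and raising $K_x^{(l')}$ then decreases $\mathcal F$, a contradiction. The value $-20\Lambda D$ is excluded in the same way.

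Next put $r_i=u_i-\rho g_i$ and $\xi_i=\sum_{x\in v}\theta_{ix}y_x$, so that $|\xi_i|\le4D^{-3}$. The field on $u_i$ is $b_ig_i+\xi_i+O(D^{-4})$. When $v$ is satisfied, (\ref{eq: same}) shows that the mean of $r_i$ given all other spins is $(1-\rho^2g_i^2)\xi_i+O(D^{-4})$. By Lemma~\ref{lem: order} and the orthogonality of the $y_x$,
\begin{equation}
\frac{\partial\mathcal F}{\partial\theta_{ix}}=\langle r_iy_x\rangle+O(\ee^{-D})=\theta_{ix}-\rho^2\langle g_i^2\xi_iy_x\rangle+O(D^{-4})\ .
\end{equation}
Since $\langle g_i^2\rangle\le1$, the middle term on the right is at most $4\rho^2D^{-3}$ in absolute value, and $4\rho^2<1$ depends only on $L$. At $\theta_{ix}=\pm D^{-3}$ the derivative would thus have the sign of $\theta_{ix}$, which is impossible at a minimum. So all these derivatives vanish, and $\langle r_iy_x\rangle=O(\ee^{-D})$ for all $i$ and $x$.

It follows that $\partial\mathcal F/\partial q_{ij}=\langle r_ir_j\rangle+O(\ee^{-D})$. Condition on all spins except $u_i$ and $u_j$. These two have coupling $q_{ij}$ and bounded fields, so their conditional covariance has the sign of $q_{ij}$ and size $\Omega(|q_{ij}|)$. When both planes are satisfied, the conditional means of $r_i$ and $r_j$ are $O(D^{-3})$. The product of these means therefore contributes $O(D^{-6})$ to $\langle r_ir_j\rangle$. At $q_{ij}=\pm D^{-5}$ the derivative would have the sign of $q_{ij}$, which is again impossible. \proofend

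Lemma~\ref{lem: tune} determines the whole correlation matrix. Given all other spins, an anchor $p_{x,j,c}$ has mean $c\,\th(1)\,y_x$. The symmetry $(s_{x,+},s_{x,-})\to(-s_{x,-},-s_{x,+})$ fixes $y_x$ and reverses $s_{x,+}+s_{x,-}$. Thus $s_{x,c}$ can be replaced by $cy_x$ in its correlation with any other spin, except in $\langle s_{x,+}s_{x,-}\rangle=1-2\langle y_x^2\rangle$. Consequently the correlations depend on the sign labels only through products of two labels at the same point, and they do so in the same way in every copy. Different copies are uncorrelated, and $m=0$.

We next show that, for $k\le\eta n/16$, these data are $k$-matched with themselves when each block of copy $l$ is paired with the same block of copy $l+1$ (mod $L$). Fix $l$, and put $\zeta_v=-1$ for $v\in M_l\cup M_{l+1}$ and $\zeta_v=1$ otherwise. For a set $U$ of planes, let $\partial U$ be the set of points covered an odd number of times. For $Y\subset X$ with $|Y|\le4k$, let $\mathcal U(Y)$ consist of all $U$ with $|U|\le\eta n$ and $\partial U\subset Y$. Consider the signs $\gamma\in\{\pm1\}^Y$ that solve
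\begin{equation}
\prod_{x\in\partial U}\gamma_x=\prod_{v\in U}\zeta_v\qquad\mbox{for all }U\in\mathcal U(Y)\ .\label{eq: local}
\end{equation}

By Lemma~\ref{lem: planes}(d), each $U\in\mathcal U(Y)$ has $|U|\le8k\le\eta n/2$. So $\mathcal U(Y)$ is a group under symmetric difference, and by (d) again the homomorphism $\partial$ is injective on it. Equation (\ref{eq: local}) thus prescribes a character on the subgroup $\partial\mathcal U(Y)$ of the group of subsets of $Y$. Its solutions are the extensions of this character to the whole group, and such extensions exist. If $Y'\subset Y$, the members of $\partial\mathcal U(Y)$ contained in $Y'$ are exactly those of $\partial\mathcal U(Y')$. A solution on $Y'$ therefore agrees with the prescribed character wherever both are defined, and the two have a common extension to $Y$. Hence solutions on $Y$ restrict onto solutions on $Y'$.

Given a set $P$ of at most $k$ blocks, let $Y$ be the set of points occurring in its blocks in copy $l$. Choose a solution $\gamma$, and map these blocks to copy $l+1$ by multiplying each label at $x$ by $\gamma_x$. Taking $U=\{v\}$ in (\ref{eq: local}) shows that the labels of a plane acquire the parity required in copy $l+1$. The correlations are preserved. Making these choices independently for every $l$ defines sets $\mathcal G_P$ with both required properties. Since $N=Ln(2+2R+8D)$, the range of $k$ has the form $k\le cN$.

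It remains to estimate the overlap. Write $J=J_M+J_K+J'$, where $J_M$ comes from the terms $b_-u_ig_i$ of the marked planes and $J_K$ from the terms $K_xy_x^2$. Let $\hat J$ be the output of a $k$-index method. By Lemma~\ref{lem: match}, its symmetrized entry on the pair $s_{x,+},s_{x,-}$ is the same in all copies. The last condition in (\ref{eq: box}) then gives $\hat J\cdot J_K=0$.

Let $A_{l,p}$ be the coupling matrix of $\sum_iu_ig_i$ in copy $l$, with the sum restricted to the planes of $M_p$. These $L^2$ matrices have disjoint supports and the same squared norm $4Dn/L$, and $J_M=b_-\sum_lA_{l,l}$. The matrices $A_{l,p}$ and $A_{l+1,p}$ are matched, so $w_p=\hat J\cdot A_{l,p}/\|A_{l,p}\|$ does not depend on $l$. Bessel's inequality gives $L\sum_pw_p^2\le\|\hat J\|^2$, whence
\begin{equation}
\frac{|\hat J\cdot J_M|}{\|J_M\|}=\frac{1}{\sqrt L}\,\Big|\sum_pw_p\Big|\le\frac{\|\hat J\|}{\sqrt L}\ .
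\end{equation}
We have $\|J_M\|^2=4L^{3/2}Dn$. The remainder $J'$ consists of the unmarked planes, the anchors and the $\theta$ and $q$ terms, so $\|J'\|^2$ is at most an absolute constant times $LDn$. Thus $\|J'\|\le c_0L^{-1/4}\|J_M\|$ with an absolute constant $c_0$. The support of $J_K$ is disjoint from that of $J_M+J'$, so $\|J\|\ge\|J_M\|-\|J'\|$. Altogether,
\begin{equation}
|\hat J\cdot J|\le\frac{L^{-1/2}+c_0L^{-1/4}}{1-c_0L^{-1/4}}\,\|\hat J\|\,\|J\|\ .
\end{equation}
The prefactor is below $\varepsilon$ for large $L$, which proves Theorem~\ref{thm: strong}.

In conclusion, the number of site indices limits what a mean-field reconstruction can achieve. At weak couplings, the best order of accuracy is set by the smallest diagram whose treewidth exceeds what $k$ indices can handle. With three indices and zero field, Bethe reconstruction can be improved by exactly three orders, and the known three-spin corrections already achieve this. At strong couplings, there are sparse models on which even Kikuchi clusters containing a small finite fraction of all spins give an arbitrarily small overlap.

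These are worst-case statements about exact data. The models of Theorem~\ref{thm: strong} contain short loops and couplings of very different sizes, and the constants are large. We do not know whether a comparable obstruction exists on graphs of large girth, or when all nonzero couplings have the same magnitude. It would also be interesting to determine the optimal weak-coupling orders for Potts variables.

\end{document}
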